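\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\DKL}{D_{\mathrm{KL}}}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\kl}{\mathrm{kl}}
\DeclareMathOperator{\sign}{sign}

\title{The Exact Price of Off-Policy Mismatch\\ in Long-Horizon LLM Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In reinforcement learning for large language models, a fast rollout engine generates responses and a trainer with a slightly different policy learns from them. A per-token KL divergence $\delta$ accumulates to $T\delta$ over $T$ tokens, and worst-case trust region bounds lose their content once $T\delta$ is large. We determine what \emph{any} algorithm can achieve in this regime. The resource is the \emph{trainer pass}, which scores $N$ responses in parallel. We show that one pass is worth exactly $H_N = 1+\frac12+\dots+\frac1N$ nats of mismatch.
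For small $\delta$, monotonic improvement has a \emph{sharp threshold} at $T\delta/H_N$ passes per prompt. Above it, on-policy training can be reproduced. Below it, there are instances on which every algorithm harms the policy essentially as often as it improves it. On these instances, all methods that mask, clip or reweight finished rollouts need $e^{(1-o(1))T\delta}$ of them.
The threshold is attained by Trainer-Verified Rollouts, a multi-draft form of block verification whose output is exactly on-policy. For every $N$ and every value of the sequence-level KL divergence, its expected cost is within \emph{one pass} of the minimax optimum. It gives a monotonic improvement guarantee with no trust region precondition, and with $N=1$ it can be run with $O(T)$ token evaluations per response.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Reinforcement learning (RL) for large language models (LLMs) runs on two systems. An inference engine decodes long responses token by token. A trainer evaluates finished responses in one parallel forward pass and computes gradients. Differences in kernels, expert routing and weight versions make the rollout policy $\pi_{\mathrm{roll}}$ differ from the training policy $\pi_\theta$, so nominally on-policy training is off-policy.

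Trust region theory~\citep{kakade2002,schulman2015} is the standard tool for this discrepancy. \citet{li2025trm} adapt it to responses of length $T$. They bound the error of the token-level surrogate in terms of the largest per-token KL divergence $\delta$, and they propose Trust Region Masking (TRM), which discards a response if any of its positions exceeds a threshold. Their aim is a monotonic improvement guarantee that survives long horizons. Later work refines the bounds, the masks and the importance weights~\citep{qi2026,mao2026,li2026epic,li2026sis}.

The difficult regime is $T\delta\gg1$. The experiments of \citet{li2025trm} tolerate an average per-token divergence of $10^{-3}$, which over $T=32768$ tokens amounts to $33$ nats. The two policies can then agree closely at every token while their response distributions are nearly disjoint. Surrogate error bounds exceed the range of the reward, and importance sampling needs about $e^{33}$ samples~\citep{chatterjee2018}. Neither fact rules out a better estimator. We ask whether monotonic improvement can be guaranteed in this regime by any method, and at what cost.

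Our answer uses speculative decoding~\citep{leviathan2023,chen2023}, with the rollout engine as the drafter and the trainer as the verifier. Token-by-token verification pays for the sum of the per-token total variation distances~\citep{yin2024}, which can be of order $T\sqrt\delta$. \citet{sun2025} introduced block verification and proved it optimal within a class of single-draft verifiers. It is the case $N=1$ of our sampler, and \citet{thomas2026} give a different multi-draft extension of it. \citet{anari2025} exploit the advantage of sequence-level over token-level acceptance for parallel sampling, and \citet{pankratov2025} and \citet{pan2026} relate the accepted length of large draft trees to entropy and cross-entropy. To our knowledge, neither the optimal number of passes as a function of the divergence nor its consequence for policy improvement was known.

Our results are as follows, where $H_N=\sum_{i=1}^N 1/i$ and a pass scores $N$ responses.
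\begin{enumerate}
\item \textbf{A sharp threshold for monotonic improvement (Section~\ref{subsec:threshold}).} For small $\delta$ and large $T\delta/H_N$, improvement is possible with $(1+o(1))\,T\delta/H_N$ passes per prompt and impossible with $(1-o(1))\,T\delta/H_N$. The lower bound covers all algorithms, even when the reward and the rollout policy are known. Mismatch multiplies the total cost of certifying an improvement by the same factor $T\delta/H_N$, including the constant.

\item \textbf{The cost of removing mismatch, to within one pass (Sections~\ref{subsec:worst-case} and~\ref{subsec:instance}).} At sequence-level KL divergence $K$, the minimax number of passes for one exactly on-policy response lies between $m/H_N$ and $m/H_N+1$, where $m-\log(1+m)=K$. For each individual policy pair, we also determine the cost of the best draft-and-verify scheme up to a universal constant.

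\item \textbf{An exponential separation from masking (Section~\ref{sec:tvr}).} Every method that only post-processes finished rollouts needs $e^{(1-o(1))T\delta}$ of them in the worst case, even if the global precondition of TRM holds. Trainer-Verified Rollouts need no precondition and can be run with $O(1+T\delta)$ passes and $O(T)$ token evaluations per response.
\end{enumerate}

\section{Background and Problem Setup}
\label{sec:background}

\subsection{Generation and Objective}

A prompt $x$ is drawn from a distribution $P$, and a response is a string $y\in\V^T$ over a finite vocabulary, padded if it ends early. A \emph{context} is a string $c$ of length less than $T$. We abbreviate $\pi=\pi_\theta$ and $\mu=\pi_{\mathrm{roll}}$, and we write $\mu_\theta$ for the policy that the engine runs when the trainer is at $\theta$. The response distributions are $P^\pi$ and $P^\mu$, and $\pi(c)$ is the probability that a response begins with $c$. The prompt is suppressed when it is fixed. For a reward $R(x,y)\in[0,1]$, the objective is
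\begin{equation}
J(\pi)=\E_{x\sim P,\;Y\sim P^\pi(\cdot|x)}[R(x,Y)].
\end{equation}
All logarithms are natural unless a base is shown.

\subsection{Trainer Passes}

The trainer could decode a response itself, at the price of $T$ sequential calls. Avoiding those calls is the purpose of a separate rollout engine, so they are the resource that we count.

\begin{definition}[Trainer pass]
A \emph{pass of width $N$} takes a prompt, a parameter $\theta$ and at most $N$ responses, and returns $\pi_\theta(\cdot|c)$ for every context $c$ along them. These contexts are then \emph{scored}. A string is \emph{exposed} if it is empty or is a scored context followed by one arbitrary token.
\end{definition}

An algorithm knows $T$, $\V$, $P$, $R$ and the rollout policy, has unlimited computation, and sees the training policy only through passes. It may submit arbitrary responses, chosen adaptively. We write $\nu$ for the number of passes that it makes. An \emph{exact sampler} is an algorithm whose output has law $P^\pi$ for every pair $(\mu,\pi)$.

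\subsection{Divergence Measures}

\begin{definition}[Sequence-level divergences]
For $Y\sim P^\pi$, let $\rho_t=\pi(Y_t|Y_{<t})/\mu(Y_t|Y_{<t})\in(0,\infty]$ and
\begin{equation}
S_t=\sum_{i=1}^t\log\rho_i,\qquad S^*=\max_{0\le t\le T}S_t .
\end{equation}
The \emph{sequence divergence} is $K=\E[S_T]=\DKL(P^\pi\|P^\mu)$, and the \emph{peak divergence} is $K^*=\E[S^*]$.
\end{definition}

\begin{definition}[Trust region class]
A pair $(\mu,\pi)$ belongs to $\C(T,\delta)$ if, at every prompt and context,
\begin{equation}
\DKL(\pi(\cdot|c)\|\mu(\cdot|c))\le\delta,\qquad
\DKL(\mu(\cdot|c)\|\pi(\cdot|c))\le\delta,\qquad
\pi(\cdot|c)\le2\mu(\cdot|c).
\label{eq:class}
\end{equation}
\end{definition}

The first condition gives $K\le T\delta$. The second is the global precondition of \citet{li2025trm}. The third excludes spikes in the importance ratio. Our lower bounds for policy improvement hold under all three.

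Let $m(K)\ge0$ be the solution of
\begin{equation}
m-\log(1+m)=K,
\end{equation}
with $m(\infty)=\infty$. As the inverse of a convex increasing function, $m$ is concave and increasing. With $b=\log(1+m)$ we have $m=K+b$ and $K=e^b-1-b\ge b^2/2$. Hence $K\le m(K)\le K+\sqrt{2K}$.

\section{Theoretical Analysis}
\label{sec:theory}

We measure the progress of an algorithm by the log-likelihood ratio of the strings that it has reached. Proofs are deferred to Appendices~\ref{app:lemmas}--\ref{app:instance}.

\subsection{Building Blocks}
\label{subsec:blocks}

Throughout, $G$ is the maximum of $N$ independent standard exponential variables, so that $\E[G]=H_N$. The first lemma says that Trainer-Verified Rollouts (TVR, Algorithm~\ref{alg:tvr}) gain a fresh copy of $G$ in every pass.

\begin{lemma}[Renewal Representation]
\label{lem:renewal}
Let $Y\sim P^\pi$, and let $G_1,G_2,\dots$ be independent copies of $G$, independent of $Y$. Put $\tau_0=0$ and
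\begin{equation}
\tau_j=T\wedge\min\Big\{t>\tau_{j-1}:\ \sum_{i=\tau_{j-1}+1}^{t}\log\rho_i>G_j\Big\}.
\end{equation}
The successive prefixes committed by TVR have the joint law of $Y_{\le\tau_1},Y_{\le\tau_2},\dots$. In particular, TVR is an exact sampler.
\end{lemma}

The second lemma says that no algorithm can gain appreciably more. For an integer $k\ge1$, put
\begin{equation}
\V=\{-k,\dots,k\},\qquad \kappa=\log\Big(1+\frac1k\Big),\qquad \delta_k=\frac{\kappa}{2k+1}.
\end{equation}
Then $\kappa^2\le3\delta_k$, and $\delta_{k+1}/\delta_k\to1$ as $k\to\infty$.

\begin{definition}[Hidden tree]
A \emph{hidden tree} of depth $D$ assigns an independent, uniformly random $k$-element set $A_c\subset\V$ to every string $c$ of length less than $D$. The edge from $c$ to $cv$ has weight $\xi(c,v)=\kappa$ if $v\in A_c$, and $-\kappa$ otherwise. The \emph{height} of a string is the total weight of its path from the root.
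\end{definition}

If $\mu$ is uniform, then $\pi(v|c)=\mu(v|c)e^{\xi(c,v)}$ is a probability distribution, which we call the \emph{tilt toward $A_c$}. It raises the probability of $A_c$ from $k/(2k+1)$ to $(k+1)/(2k+1)$. Both KL divergences equal $\delta_k$, so the tilt satisfies~\eqref{eq:class} with $\delta=\delta_k$.

\begin{lemma}[Speed Limit]
\label{lem:speed}
Suppose that a pass reveals $A_c$ for every proper prefix $c$ of $N$ chosen strings of length $D$, and that all other information is independent of the tree. Let $\Phi$ be the largest height of an exposed string. Conditionally on the past, the increase of $\Phi$ in one pass is stochastically dominated by $G+2\kappa H_N$. In particular, its conditional mean is at most $(1+2\kappa)H_N$.
\end{lemma}

The third lemma is a form of the maximal inequality of \citet{harremoes2008}. We include its short proof.

\begin{lemma}[Peak Bound]
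\label{lem:peak}
$K\le K^*\le m(K)$.
\end{lemma}

\subsection{Worst-Case Cost of Exact Sampling}
\label{subsec:worst-case}

Let $\mathsf P_N(K)$ be the infimum, over exact samplers of width $N$, of the supremum of $\E[\nu]$ over all horizons, vocabularies and policy pairs with sequence divergence at most $K$.

\begin{theorem}[Minimax Number of Passes]
\label{thm:minimax}
For every policy pair, TVR satisfies $\E[\nu]\le1+K^*/H_N\le 1+m(K)/H_N$. For every $N\ge1$ and $K>0$,
\begin{equation}
\boxed{\ \frac{m(K)}{H_N}\ \le\ \mathsf P_N(K)\ \le\ \frac{m(K)}{H_N}+1.\ }
\end{equation}
\end{theorem}

The horizon and the largest token-level divergence play no role. Passes and width are very unequal resources: doubling the number of passes doubles the mismatch that can be removed, whereas doubling the width adds less than $\log 2$ nats per pass. Table~\ref{tab:cost} gives numerical values.

\begin{table}[t]
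\centering
\caption{Bounds on the expected number of passes for one exactly on-policy response in $\C(T,\delta)$. The two TVR rows are within one pass of $\mathsf P_N(T\delta)$.}
\label{tab:cost}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l l r r}
\toprule
 & & $T=4096$ & $T=32768$\\
\textbf{Method} & \textbf{Passes} & $\delta=10^{-4}$ & $\delta=10^{-3}$\\
\midrule
Decoding on the trainer & $T$ & $4096$ & $32768$\\
Token-level verification & $1+T\sqrt{\delta/2}$ & $30$ & $734$\\
\midrule
TVR, $N=1$ & $1+m(T\delta)$ & $\mathbf{2.2}$ & $\mathbf{37.4}$\\
TVR, $N=16$ & $1+m(T\delta)/H_{16}$ & $\mathbf{1.4}$ & $\mathbf{11.8}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The Threshold for Monotonic Improvement}
\label{subsec:threshold}

An RL algorithm needs only a good update direction, and one might hope to obtain it from biased samples at a much lower price. In the worst case this is impossible. We hide the sign of the policy gradient behind the high strings of a hidden tree.

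\begin{lemma}[Hard Instance]
\label{lem:instance}
Let $\delta=\delta_k$, $0<\eta\le1$ and $\eta T\ge16$, and put $\Lambda=(1-\eta/2)T\delta$. Let $P$ be uniform on any finite set. There are a reward $R$, a rollout family $(\mu_\theta)_{\theta\in[-1,1]}$, a depth $D<T$ and a number $\gamma\ge1-3e^{-\eta^2T\delta/96}$ with the following property. Every assignment of a tree of depth $D$ and a sign $s_x\in\{\pm1\}$ to each prompt defines a training family $(\pi_\theta)$ such that:
\begin{enumerate}
\item $(\mu_\theta,\pi_\theta)\in\C(T,\delta)$ for every $\theta$.
\item $J(\mu_\theta)=\frac12$ and $J(\pi_\theta)=\frac12+\frac12\gamma\,\theta\,\E_{x\sim P}[s_x]$.
\item Call a response \emph{live} if its first $D$ tokens have height at least $\Lambda$. The answer to a pass on $x$ is determined by $\theta$, the sets $A_c$ along the submitted responses, and $s_x$. It does not depend on $s_x$ unless a submitted response is live.
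\end{enumerate}
\end{lemma}

The dependence on $\theta$ in this construction is public, so backward passes would reveal nothing further. The \emph{hidden-sign instance} uses independent hidden trees and one uniformly random sign $s$ shared by all prompts. Training starts at $\theta=0$, with value $\frac12$. When $\eta^2T\delta$ is large, moving to $\theta=s$ gives value almost $1$, and moving to $\theta=-s$ gives value almost $0$. For an algorithm that outputs $\hat\theta$, define
\begin{equation}
\Adv=\Big|\Pr\big[J(\pi_{\hat\theta})>\tfrac12\big]-\Pr\big[J(\pi_{\hat\theta})<\tfrac12\big]\Big| ,
\end{equation}
with probabilities over the instance and the algorithm. An algorithm that harms the policy with probability at most $\beta$ improves it with probability at most $\beta+\Adv$.

\begin{theorem}[Sharp Threshold]
\label{thm:threshold}
Let $0<\eta\le1$, and allow $r$ passes of width $N$ per prompt.
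\begin{enumerate}
\item \textbf{Above the threshold.} Suppose that $rH_N\ge(1+\eta)T\delta$. On $\C(T,\delta)$, TVR finishes within $r$ passes except with probability $e^{-\eta^2T\delta/12}$. Given two parameters whose policy pairs are in $\C(T,\delta)$ and whose values differ by at least $\Delta$, drawing $B$ prompts for each identifies the better one with error probability at most
\begin{equation}
e^{-B\Delta^2}+2B\,e^{-\eta^2T\delta/12}.
\end{equation}
\item \textbf{Below the threshold.} Suppose that $(1+4\sqrt\delta)\,rH_N\le(1-\eta)T\delta$, with $\delta=\delta_k$ and $\eta T\ge16$. On the hidden-sign instance, every algorithm that uses at most $B$ prompts has
\begin{equation}
\Adv\le B\,e^{-\eta^2T\delta/16}.
\end{equation}
\end{enumerate}
\end{theorem}

Part~2 allows $\theta$ to change from pass to pass, so it applies to a whole training run. In Part~1 a prompt drawn twice counts as two prompts. Part~2 holds for arbitrarily large prompt sets, where repeated draws are negligible.

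Sharing the work unevenly across prompts does not help either. Consider algorithms that output the sign of $J(\pi)-J(\mu)$ with probability at least $1-\beta$, for every reward, prompt distribution and pair in $\C(T,\delta)$ with $|J(\pi)-J(\mu)|\ge\Delta$. This is the comparison that a trust region guarantee is meant to certify. Let $\mathsf Q_N(T,\delta,\Delta,\beta)$ be the infimum of their worst-case expected \emph{total} number of passes on these instances.

\begin{theorem}[Total Cost of Certifying Improvement]
\label{thm:total}
For all $\Delta,\beta\in(0,\frac12)$,
\begin{equation}
\mathsf Q_N\le\Big(1+\frac{m(T\delta)}{H_N}\Big)\Big(\frac{\log(1/\beta)}{8\Delta^2}+\frac1\Delta\Big).
\label{eq:total-upper}
\end{equation}
If $\delta,\Delta,\beta\to0$ and $T\delta/H_N\to\infty$, at arbitrary relative rates, then
\begin{equation}
\boxed{\ \mathsf Q_N=(1+o(1))\cdot\frac{T\delta}{H_N}\cdot\frac{\log(1/\beta)}{8\Delta^2}.\ }
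\label{eq:total}
\end{equation}
\end{theorem}

The last factor is the classical number of on-policy samples in a sequential test~\citep{wald1945}. Thus no tradeoff between bias and variance improves the leading term over removing the mismatch exactly.

\subsection{The Instance-Dependent Bound}
\label{subsec:instance}

The divergence $K$ can overstate the cost. A routing flip or top-$p$ truncation can make one ratio $\rho_t$ huge or infinite, although a single pass repairs that token. The right measure caps such ratios. Define
\begin{equation}
\tilde\mu(v|c)\ \propto\ \max\Big\{\mu(v|c),\ \frac{\pi(v|c)}{N+1}\Big\},\qquad K_N=\DKL(P^\pi\|P^{\tilde\mu}).
\end{equation}
This \emph{capped divergence} is always finite, and it equals $K$ when no ratio exceeds $N+1$.

A lower bound for a single pair must restrict the algorithm, which could otherwise have $\pi$ built in. In each pass, a \emph{draft-and-verify scheme} chooses at most $N$ exposed strings, continues each by sampling from $\mu$, and has the results scored. Given the past, each continuation must have marginal law $\mu$, but their joint law is arbitrary and they may be cut short. The scheme must output an exposed response with law $P^\pi$. It may backtrack, and it may know $\pi$ in full.

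\begin{theorem}[Instance-Dependent Bound]
\label{thm:instance}
For every pair $(\mu,\pi)$ and every $N$, each draft-and-verify scheme has
\begin{equation}
\E[\nu]\ge\max\Big\{1,\ \frac{K_N}{3H_N}\Big\},
\qquad\text{while TVR has}\qquad
\E[\nu]\le2+\frac{24K_N}{H_N}.
\end{equation}
Moreover $K_N\le K$. If $\DKL(\mu(\cdot|c)\|\pi(\cdot|c))\le\delta$ at every context, then $K_1\le2T\delta$.
\end{theorem}

We have not optimized these constants. By the last statement, the precondition of TRM alone gives $O(1+T\delta)$ passes, even when $K=\infty$.

\section{Trainer-Verified Rollouts}
\label{sec:tvr}

\subsection{Why Post-Hoc Methods Fail}

Call an algorithm \emph{post-hoc} if every response that it submits to the trainer is one of $n$ complete rollouts, each drawn afresh from some $\mu_\theta$. It may choose prompts and parameters adaptively, rescore old rollouts, and process the answers in any way. This class contains PPO, GRPO, token-level and sequence-level importance sampling, and TRM with any masking criterion.

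\begin{theorem}[Post-Hoc Barrier]
\label{thm:posthoc}
On the hidden-sign instance, every post-hoc algorithm has
\begin{equation}
\Adv\le n\,e^{-(1-\eta/2)T\delta}.
\end{equation}
\end{theorem}

Taking $\eta=(T\delta)^{-1/3}$ shows that a constant advantage requires $e^{(1-o(1))T\delta}$ rollouts. \citet{chatterjee2018} found this exponent for the importance sampling estimator. Here it applies to every estimator, with full logits and a known reward. The TRM mask with threshold $\delta$ accepts every response of this instance. The responses that reveal the direction of improvement are almost never generated, so no choice of weights can recover it. The trainer has to influence generation.

\subsection{Verification Rule and Implementation}
\label{subsec:rule}

Let $u$ be the prefix committed so far, let $\ell=T-|u|$, and let $z=(z_1,\dots,z_\ell)$ be a completion drawn from $\mu$. Put $c_t=uz_{\le t}$ and, for $0\le t\le\ell$,
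\begin{equation}
W_t=\prod_{i=1}^t\frac{\pi(z_i|c_{i-1})}{\mu(z_i|c_{i-1})},\qquad M_t=\max_{0\le i\le t}W_i,\qquad p_t=\frac{W_t}{M_t}.
\end{equation}

\textbf{Choosing the cut.} For $t<\ell$ define
\begin{equation}
q_t(v)=\big(p_t\,\pi(v|c_t)-\mu(v|c_t)\big)_+,\qquad q_t=\sum_vq_t(v),\qquad h_t=\frac{q_t}{1-p_t+q_t},
\end{equation}
with $0/0=0$, and put $h_\ell=p_\ell$. Mark each $t\in\{0,\dots,\ell\}$ independently with probability $h_t$. Let $\sigma$ be the largest marked index, which exists almost surely. If $\sigma=\ell$, the \emph{segment} is $z$. Otherwise, draw $v$ with probability $q_\sigma(v)/q_\sigma$, and let the segment be $z_{\le\sigma}v$. This step is the block verification rule of \citet{sun2025}.

\textbf{Assigning a level.} Give the segment the \emph{level} $-\log U$, where
\begin{equation}
U\sim
\begin{cases}
\mathrm{Uniform}\big(0,\ 1/M_\ell\big), & \sigma=\ell,\\[4pt]
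\mathrm{Uniform}\Big(\dfrac{\mu(v|c_\sigma)}{W_\sigma\,\pi(v|c_\sigma)},\ \dfrac1{M_\sigma}\Big), & \sigma<\ell.
\end{cases}
\label{eq:level}
\end{equation}

\textbf{Selecting a draft.} Commit the segment with the largest level. Selecting by length or by likelihood would in general bias the output. The level is constructed so that the segment is an on-policy response, stopped when its log-ratio first exceeds an \emph{independent} exponential variable. Selecting on that variable introduces no bias. The use of an independent level goes back to the path decompositions of \citet{williams1974} and \citet{kersting2004}.

\begin{algorithm}[t]
\caption{Trainer-Verified Rollouts (TVR)}
\label{alg:tvr}
\begin{algorithmic}[1]
\REQUIRE Prompt $x$; width $N$
\STATE $u\leftarrow$ the empty string
\WHILE{$|u|<T$}
\STATE \textbf{Draft:} draw $N$ independent completions of $u$ from $\mu$
\STATE \textbf{Trainer pass:} score all $N$ drafts
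\STATE \textbf{Verify:} compute a segment and a level for each draft, with independent randomness
\STATE \textbf{Commit:} append to $u$ the segment with the largest level
\ENDWHILE
\RETURN $u$
\end{algorithmic}
\end{algorithm}

The rule uses the same logits as the exact KL criterion of TRM, and it has no threshold to tune. Redrafting to the end of the response wastes tokens, which can be avoided by working in blocks.

\begin{corollary}[Token Cost]
\label{cor:tokens}
Split the response into $w\le T$ blocks of length at most $\lceil T/w\rceil$, and run TVR on each block in turn. The output is exact, and
\begin{equation}
\E[\nu]\le w\Big(1+\frac{m(K/w)}{H_N}\Big).
\end{equation}
With committed prefixes cached, each of the two systems computes at most $N(T+w)\big(1+m(K/w)/H_N\big)$ next-token distributions in expectation.
\end{corollary}

On $\C(T,\delta)$ with $0<\delta\le1$, the choice $N=1$ and $w=\lceil T\delta\rceil$ uses at most $3.15\,w$ passes and $3.15\,(T+w)$ token evaluations in expectation, since $m(1)<2.15$. For $\varepsilon\le1$, any $w\ge4K/\varepsilon^2$ reduces the factor $3.15$ to $1+\varepsilon$.

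\subsection{Guarantee Without a Precondition}

Exact samples make the tools of on-policy RL available unchanged. We combine them with a held-out test, in the manner of high-confidence policy improvement~\citep{thomas2015}. Given the current parameter $\theta$ and any candidate $\theta'$, run TVR on $B$ fresh prompts for each. Accept $\theta'$ if its mean reward is larger by at least $\Delta$.

\begin{theorem}[TVR Guarantee]
\label{thm:guarantee}
Let $B\ge\log(1/\beta)/\Delta^2$. For every horizon and arbitrary rollout policies:
\begin{enumerate}
\item \textbf{No bias:} Every estimator computed from the final responses, including the policy gradient estimator, has exactly its on-policy distribution.
\item \textbf{Monotonic improvement:} A candidate with $J(\pi_{\theta'})\le J(\pi_\theta)$ is accepted with probability at most $\beta$. A candidate with $J(\pi_{\theta'})\ge J(\pi_\theta)+2\Delta$ is accepted with probability at least $1-\beta$.
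\item \textbf{Cost:} A response takes at most $1+m(\bar K)/H_N$ passes in expectation, where $\bar K$ is the prompt-averaged sequence divergence of the policy pair used for it.
\end{enumerate}
\end{theorem}

\begin{proof}
Part~1 is Lemma~\ref{lem:renewal}. The difference of the mean rewards is a sum of $2B$ independent terms, each with range $1/B$, and its expectation is $J(\pi_{\theta'})-J(\pi_\theta)$. By Hoeffding's inequality, a deviation of $\Delta$ in a given direction has probability at most $e^{-B\Delta^2}\le\beta$. This proves Part~2. Part~3 follows from Theorem~\ref{thm:minimax} and the concavity of $m$.
\end{proof}

Mismatch therefore affects only the running time. In particular, TVR has no bias against long responses, which \citet{li2025trm} identify as a drawback of max-based masking.

\begin{remark}[Scope]
The lower bounds for policy improvement are worst-case statements. They limit every guarantee based on the size of the mismatch, but the mismatch of a particular system may be more benign. Our objective is the value of the training policy, as in \citet{li2025trm}. Optimizing the rollout policy itself~\citep{liang2026,aghajohari2026} is a different problem. TVR requires the engine to report its actual sampling probabilities, the trainer to be consistent across passes, and generation to be restartable from a prefix. We report no experiments, and our counts do not model communication latency.
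\end{remark}

\section{Conclusion}

A trainer pass over $N$ responses removes $H_N$ nats of off-policy mismatch, and in the worst case no algorithm removes more. This rate determines the cost of exact on-policy sampling to within one pass. It also gives the threshold at which monotonic improvement becomes possible, and the total cost of certifying an improvement. Correcting finished rollouts costs exponentially many samples in $T\delta$. Verifying them during generation costs linearly many passes in $T\delta$ and a constant factor in tokens.

\begin{thebibliography}{99}

\bibitem[Aghajohari et~al.(2026)]{aghajohari2026}
M.~Aghajohari, K.~Chitsaz, S.~Chandar, A.~Sordoni, M.~Noukhovitch, and A.~Courville.
Sampler replay: Train the sampler not the trainer in reinforcement learning with verifiable rewards. arXiv:2611.41862, 2026.

\bibitem[Anari et~al.(2025)]{anari2025}
N.~Anari, C.~Baronio, CJ~Chen, A.~Haqi, F.~Koehler, A.~Li, and T.-D. Vuong.
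Parallel sampling via autospeculation. arXiv:2511.07869, 2025.

\bibitem[Chatterjee and Diaconis(2018)]{chatterjee2018}
S.~Chatterjee and P.~Diaconis.
The sample size required in importance sampling. \emph{Annals of Applied Probability}, 28, 2018.

\bibitem[Chen et~al.(2023)]{chen2023}
C.~Chen, S.~Borgeaud, G.~Irving, J.-B. Lespiau, L.~Sifre, and J.~Jumper.
Accelerating large language model decoding with speculative sampling. arXiv:2302.01318, 2023.

\bibitem[Harremo\"es(2008)]{harremoes2008}
P.~Harremo\"es.
Some new maximal inequalities. \emph{Statistics \& Probability Letters}, 78, 2008.

\bibitem[Harris(1960)]{harris1960}
T.~E. Harris.
A lower bound for the critical probability in a certain percolation process. \emph{Proceedings of the Cambridge Philosophical Society}, 56, 1960.

\bibitem[Kakade and Langford(2002)]{kakade2002}
S.~Kakade and J.~Langford.
Approximately optimal approximate reinforcement learning. In \emph{ICML}, 2002.

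\bibitem[Kersting and Memi\c{s}o\u{g}lu(2004)]{kersting2004}
G.~Kersting and K.~Memi\c{s}o\u{g}lu.
Path decompositions for Markov chains. \emph{Annals of Probability}, 32, 2004.

\bibitem[Leviathan et~al.(2023)]{leviathan2023}
Y.~Leviathan, M.~Kalman, and Y.~Matias.
Fast inference from transformers via speculative decoding. In \emph{ICML}, 2023.

\bibitem[Li et~al.(2025)]{li2025trm}
Y.~Li, J.~Liu, J.~Xu, Y.~Tong, Z.~Li, Q.~Liu, and B.~Wang.
Trust region masking for long-horizon LLM reinforcement learning. arXiv:2512.23075, 2025.

\bibitem[Li et~al.(2026a)]{li2026epic}
C.~Li, H.~Wu, Z.~Cai, H.~Gao, W.-Y. Ma, J.~Liu, and H.~Zhou.
EPIC: Rethinking trust regions for autoregressive LLM policies via exact-KL prefix importance-ratio clipping. arXiv:2610.29999, 2026.

\bibitem[Li et~al.(2026b)]{li2026sis}
Y.~Li, X.~Li, M.~Yi, J.~Wang, L.~Zhang, Z.~Xing, and Z.~Chen.
Turning off-policy tokens on-policy: A plug-in approach for improving LLM alignment. arXiv:2607.04728, 2026.

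\bibitem[Liang et~al.(2026)]{liang2026}
J.~Liang, H.~Tang, Y.~Ma, et~al.
The mirage of optimizing training policies: Monotonic inference policies as the real objective for LLM reinforcement learning. arXiv:2606.29526, 2026.

\bibitem[Mao et~al.(2026)]{mao2026}
R.~Mao, X.~Zhou, L.~Tao, et~al.
Beyond uniform token-level trust region in LLM reinforcement learning. arXiv:2606.10968, 2026.

\bibitem[Pan(2026)]{pan2026}
T.~Pan.
The budget decides the drafter: Cross-entropy rates for speculative decoding. arXiv:2612.04869, 2026.

\bibitem[Pankratov and Alistarh(2025)]{pankratov2025}
S.~Pankratov and D.~Alistarh.
Speculative decoding speed-of-light: Optimal lower bounds via branching random walks. arXiv preprint, 2025.

\bibitem[Qi et~al.(2026)]{qi2026}
P.~Qi, X.~Zhou, Z.~Liu, T.~Pang, C.~Du, M.~Lin, and W.~S. Lee.
Rethinking the trust region in LLM reinforcement learning. arXiv:2602.04879, 2026.

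\bibitem[Schulman et~al.(2015)]{schulman2015}
J.~Schulman, S.~Levine, P.~Moritz, M.~Jordan, and P.~Abbeel.
Trust region policy optimization. In \emph{ICML}, 2015.

\bibitem[Sun et~al.(2025)]{sun2025}
Z.~Sun, U.~Mendlovic, Y.~Leviathan, A.~Aharoni, J.~H. Ro, A.~Beirami, and A.~T. Suresh.
Block verification accelerates speculative decoding. In \emph{ICLR}, 2025. arXiv:2403.10444.

\bibitem[Thomas et~al.(2015)]{thomas2015}
P.~Thomas, G.~Theocharous, and M.~Ghavamzadeh.
High confidence policy improvement. In \emph{ICML}, 2015.

\bibitem[Thomas et~al.(2026)]{thomas2026}
R.~Thomas, D.~Hidary, and A.~Pal.
Greedy multi-path block verification for faster decoding in speculative sampling. arXiv:2602.16961, 2026.

\bibitem[Wald(1945)]{wald1945}
A.~Wald.
Sequential tests of statistical hypotheses. \emph{Annals of Mathematical Statistics}, 16, 1945.

\bibitem[Williams(1974)]{williams1974}
D.~Williams.
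Path decomposition and continuity of local time for one-dimensional diffusions, I. \emph{Proceedings of the London Mathematical Society}, 28, 1974.

\bibitem[Yin et~al.(2024)]{yin2024}
M.~Yin, M.~Chen, K.~Huang, and M.~Wang.
A theoretical perspective for speculative decoding algorithm. In \emph{NeurIPS}, 2024.

\end{thebibliography}

\newpage
\appendix

\section{Proofs of the Lemmas}
\label{app:lemmas}

Besides the inequalities of Hoeffding and Doob and Wald's identity, we use three standard facts.
\begin{itemize}
\item \textbf{Ville's inequality:} A nonnegative supermartingale started at $1$ reaches $e^g$ with probability at most $e^{-g}$.
\item \textbf{Harris's inequality}~\citep{harris1960}\textbf{:} For events that are decreasing in a finite family of independent real variables, the probability of the intersection is at least the product of the probabilities.
\item \textbf{Exponential spacings:} $G$ has the law of $\sum_{i=1}^NE_i/i$, with $E_i$ independent standard exponentials.
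\end{itemize}
The last fact gives $\log\E[e^{\pm\lambda G}]=-\sum_{i\le N}\log(1\mp\lambda/i)$. Hence, for $0<\lambda<1$,
\begin{equation}
\log\E[e^{\lambda G}]\le\frac{\lambda H_N}{1-\lambda},\qquad
\log\E[e^{-\lambda G}]\le-\lambda\Big(1-\frac\lambda2\Big)H_N .
\label{eq:mgf}
\end{equation}
We also use the function $\phi(x)=e^{-x}-1+x$, which is nonnegative everywhere and increasing on $[0,\infty)$.

\subsection{Renewal Representation (Lemma~\ref{lem:renewal})}

We first analyze one pass. After conditioning on the committed prefix, we may take it to be empty, so that $\ell=T$. For a string $c$ put $W(c)=\pi(c)/\mu(c)$, with value $\infty$ if $\mu(c)=0<\pi(c)$. Let $M(c)$ be the maximum of $W$ over the prefixes of $c$. The quantities $p_t$, $q_t(v)$, $q_t$ and $h_t$ depend only on $c=z_{\le t}$, and we write them as $p(c)$, $q(c,v)$, $q(c)$ and $h(c)$.

\textbf{Step 1: The law of the cut.} This step follows \citet{sun2025}. We claim that if $|c|=t$ and $\mu(c)>0$, then
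\begin{equation}
\Pr[\text{some index $\ge t$ is marked}\mid z_{\le t}=c]=p(c).
\label{eq:survive}
\end{equation}
For $t=T$ this is the definition of $h_T$. Suppose that it holds for $t+1$. Since $p(cv)=\min\{1,\,p(c)\pi(v|c)/\mu(v|c)\}$, the conditional probability of a mark after $t$ is
\[
\sum_v\min\{\mu(v|c),\,p(c)\pi(v|c)\}=p(c)-q(c).
\]
Given $c$, the mark at $t$ is independent of this event. Therefore
\begin{equation}
\Pr[\sigma=t\mid z_{\le t}=c]=\big(1-p(c)+q(c)\big)h(c)=q(c).
\label{eq:cut}
\end{equation}
Adding the last two displays proves~\eqref{eq:survive}. At the root $p=1$, so a mark exists almost surely.

\textbf{Step 2: The joint law of segment and level.} By~\eqref{eq:cut}, the rule cuts at $c$ and appends $v$ with probability $\mu(c)q(c,v)$. When this probability is positive, $U$ is uniform on $\big(1/W(cv),\,1/M(c)\big)$, an interval of length $q(c,v)/\big(W(c)\pi(v|c)\big)$. The joint density of this outcome and $U=a$ is thus
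\begin{equation}
\pi(cv)\,\mathbb I\big[M(c)\le1/a<W(cv)\big]
\label{eq:density1}
\end{equation}
for almost every $a\in(0,1)$, read as zero if $\pi(cv)=0$. The expression also vanishes when $q(c,v)=0$, since then $W(cv)\le M(c)$, and when $\mu(c)=0$, since then $M(c)=\infty$. So it is valid in all cases. Similarly, a whole draft $y$ is kept with probability $\mu(y)p(y)=\pi(y)/M(y)$, and the joint density is
\begin{equation}
\pi(y)\,\mathbb I\big[M(y)\le1/a\big].
\label{eq:density2}
\end{equation}

Now draw $Y\sim P^\pi$ and an independent uniform $U$. Stop $Y$ at the first time that $W$ exceeds $1/U$, or at $T$ if there is no such time. This experiment has exactly the densities~\eqref{eq:density1} and~\eqref{eq:density2}. Hence the level and the segment have the joint law of $(E,Y_{\le\tau(E)})$, where $E$ is a standard exponential independent of $Y$, and $\tau(g)=T\wedge\min\{t:S_t>g\}$.

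\textbf{Step 3: Selection.} Represent the $N$ drafts by independent pairs $(E_i,Y^i)$ as in Step~2. The index $I$ of the largest level is a function of $(E_1,\dots,E_N)$ alone. So $Y^I$ has law $P^\pi$ and is independent of $E_I$, which has the law of $G$. The committed segment therefore has the law of $Y_{\le\tau(G)}$, with $G$ independent of $Y$.

\textbf{Step 4: Iteration.} In the process of the lemma, fix $G_1,\dots,G_j$. Then $\tau_1,\dots,\tau_j$ are stopping times of $Y$. Given these levels and $Y_{\le\tau_j}$, the rest of $Y$ is consequently a continuation from $\pi$, independent of $G_{j+1}$. By Step~3, this process and TVR have the same transition law for the committed prefix. Both reach length $T$ within $T$ steps, and the process of the lemma ends at $Y$. \qed

\subsection{Speed Limit (Lemma~\ref{lem:speed})}

Condition on the past and on the chosen strings. The strings $c$ whose sets are revealed for the first time form a forest $F$ with at most $N$ leaves. Each root of $F$ is already exposed, so its height is at most $\Phi$. The sets $A_c$ for $c\in F$ are still independent and uniform.

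Edges leaving the same node have dependent weights. We remove this dependence with the heavy-light decomposition. At each internal node of $F$, choose one child in $F$ with the most leaves below it, and call the edge to it \emph{heavy}. The other edges of $F$ are \emph{light}. Crossing a light edge at least halves the number of leaves below, so a downward path has at most $\lfloor\log_2N\rfloor$ light edges.

Heavy edges leave distinct nodes. Their weights are therefore independent, and each satisfies
\[
\E[e^\xi]=\frac{k}{2k+1}\cdot\frac{k+1}{k}+\frac{k+1}{2k+1}\cdot\frac{k}{k+1}=1 .
\]
For a leaf $i$, let $X_i\ge0$ be the largest partial sum of the heavy weights on the path from its root. Ville's inequality gives $\Pr[X_i\le g]\ge1-e^{-g}$ for $g\ge0$. The events $\{X_i\le g\}$ are decreasing in the heavy weights, so Harris's inequality gives
\[
\Pr\Big[\max_iX_i\le g\Big]\ge(1-e^{-g})^N=\Pr[G\le g].
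\]

A newly exposed string is a child of a node of $F$. Bound its last edge and each light edge on its path by $\kappa$. Its height is then at most
\[
\Phi+\max_iX_i+\kappa\big(1+\lfloor\log_2N\rfloor\big).
\]
Grouping the harmonic sum dyadically gives $1+\lfloor\log_2N\rfloor\le2H_N$, which completes the proof. \qed

\subsection{Peak Bound (Lemma~\ref{lem:peak})}

Clearly $K\le K^*$. Assume that $K<\infty$, so that $P^\pi\ll P^\mu$. Then $W_t=\pi(Y_{\le t})/\mu(Y_{\le t})$ is a martingale under $P^\mu$. Let $M=\max_tW_t\ge1$. Doob's inequality gives $a\,P^\mu[M\ge a]\le P^\pi[M\ge a]$. Hence
\[
\E_\mu[M]\le1+\int_1^\infty P^\pi[M\ge a]\,\frac{da}{a}=1+K^*.
\]
By Jensen's inequality,
\[
K^*-K=\E_\pi\Big[\log\frac{M}{W_T}\Big]\le\log\E_\mu[M]\le\log(1+K^*).
\]
This is equivalent to $K^*\le m(K)$. \qed

\subsection{Hard Instance (Lemma~\ref{lem:instance})}

\textbf{Construction.} Put $D'=\lceil\eta T/8\rceil$ and $D=T-D'-1$. Since $\eta T\ge16$, we have $D\ge(1-\eta/4)T$. A response has three parts.
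\begin{itemize}
\item On the first $D$ tokens, $\mu_\theta$ is uniform and $\pi_\theta$ is the tilt toward $A_c$.
\item On the next $D'$ tokens, $\mu_\theta$ is uniform. If the first $D$ tokens have height at least $\Lambda$, then $\pi_\theta$ is the tilt toward $\{v:s_xv>0\}$. Otherwise it is uniform.
\item Under both policies, the last token is $\pm1$ with probability $(1\pm\theta)/2$.
\end{itemize}
With $\sign(0)=0$, define
\[
V=\sum_{t=D+1}^{T-1}\sign(y_t),\qquad R(x,y)=\frac{1+\sign(y_TV)}{2}.
\]
Neither $R$ nor $\mu_\theta$ depends on the trees or the signs. Properties~1 and~3 are immediate.

\textbf{Values.} Under $\mu_\theta$, and under $\pi_\theta$ on responses that are not live, $V$ is symmetric. The last token is independent of $V$ and has mean $\theta$. This gives Property~2 with
\[
\gamma=P^\pi[\text{live}]\cdot\E_\pi[\sign(s_xV)\mid\text{live}].
\]
Neither factor depends on the tree or on the sign.

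\textbf{Bounding $\gamma$.} For any fixed tree, the first $D$ weights under $\pi$ are independent, take the values $\pm\kappa$, and have mean $\delta$. We have $D\delta-\Lambda\ge\eta T\delta/4$ and $\kappa^2\le3\delta$. Hoeffding's inequality gives
\[
P^\pi[\text{not live}]\le\exp\Big(-\frac{(\eta T\delta/4)^2}{2T\kappa^2}\Big)\le e^{-\eta^2T\delta/96}.
\]
Given that the response is live, the $D'$ terms of $s_xV$ are independent, lie in $[-1,1]$, and have mean
\[
\frac{k+1}{2k+1}-\frac{k^2}{(k+1)(2k+1)}=\frac1{k+1}.
\]
Also $2(k+1)^2\delta\le2(k+1)^2/(k(2k+1))\le8/3$. Therefore
\[
P^\pi[s_xV\le0\mid\text{live}]\le\exp\Big(-\frac{D'}{2(k+1)^2}\Big)\le e^{-3\eta T\delta/64}\le e^{-\eta^2T\delta/96}.
\]
Finally, $\gamma\ge P^\pi[\text{live}]-2P^\pi[s_xV\le0\mid\text{live}]\ge1-3e^{-\eta^2T\delta/96}$. \qed

\section{Proofs of the Main Theorems}
\label{app:proofs}

For the upper bounds we use the representation of Lemma~\ref{lem:renewal}, in which $\nu=\min\{j:\tau_j=T\}$. Put $\Gamma_j=G_1+\dots+G_j$. If $\tau_j<T$, then each of the first $j$ segments exceeded its level. So, for $j\ge1$,
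\begin{equation}
\nu>j\quad\Longrightarrow\quad S^*>\Gamma_j,
\label{eq:key}
\end{equation}
and $S^*$ is independent of $(\Gamma_j)_{j\ge1}$.

\subsection{Minimax Number of Passes (Theorem~\ref{thm:minimax})}

\textbf{Upper bound.} Fix $g\ge0$. Given that exactly $i\ge1$ of the $N$ exponentials exceed $g$, the excess $G-g$ is a maximum of $i$ fresh exponentials, with mean $H_i\le H_N$. Hence $\E[(G-g)_+]\le H_N\Pr[G>g]$.

For $a\ge0$ let $n(a)=\min\{j:\Gamma_j>a\}$. Then
\[
\E[\Gamma_{n(a)}-a]=\sum_{j\ge1}\E\Big[\mathbb I[\Gamma_{j-1}\le a]\,\big(G_j-(a-\Gamma_{j-1})\big)_+\Big]\le H_N\sum_{j\ge1}\Pr[n(a)=j]=H_N .
\]
Wald's identity gives $\E[n(a)]\le1+a/H_N$. We may assume that $K^*<\infty$. By~\eqref{eq:key}, $\nu\le n(S^*)$. Independence gives $\E[\nu]\le1+K^*/H_N$, and Lemma~\ref{lem:peak} completes the upper bound.

\textbf{The output of an exact sampler is exposed.} Let $|\V|\ge2$. Suppose that, with positive probability, the sampler outputs a response $y$ without having scored $c=y_{<t}$. Change $\pi$ only at $c$, so that $y_t$ has probability zero there. Runs that never score $c$ are unaffected. The sampler still outputs $y$ with positive probability, which contradicts exactness.

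\textbf{The hard pairs.} Take a hidden tree of depth $T$, a uniform $\mu$, and a positive multiple $b$ of $\kappa$. Let $\pi$ be the tilt toward $A_c$ until the height first falls $b$ below its running maximum, and let it be uniform from then on. For every fixed tree, $S_t$ under $P^\pi$ is a random walk with steps $\pm\kappa$ and upward probability $(k+1)/(2k+1)$, frozen at that time. In particular, the two divergences do not depend on the tree.

The trainer's answers are determined by the sets revealed in Lemma~\ref{lem:speed}. The value of $S^*$ on the output is the height of one of its prefixes, and these are all exposed. So it is at most the final value of $\Phi$, which starts at $0$. The event $\{\nu\ge j\}$ is decided before pass $j$. Summing the conditional increments, and averaging over the tree, gives
\begin{equation}
K^*\le(1+2\kappa)H_N\,\E[\nu].
\label{eq:lb-peak}
\end{equation}
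The same inequality therefore holds for some fixed tree.

\textbf{Evaluating the divergences.} Let $\omega$ be the probability that the walk on an infinite horizon, started at its running maximum, reaches a new maximum before it freezes. Optional stopping for the martingale $e^{-S_t}$ gives $\omega e^{-\kappa}+(1-\omega)e^b=1$. The number of new maxima is geometric, with mean
\[
\frac{\omega}{1-\omega}=\frac{e^b-1}{1-e^{-\kappa}} .
\]
The walk freezes almost surely, exactly $b$ below its overall maximum. By dominated convergence, as $T\to\infty$,
\[
\E[S^*]\to\frac{\kappa(e^b-1)}{1-e^{-\kappa}},\qquad \E[S_T]\to\frac{\kappa(e^b-1)}{1-e^{-\kappa}}-b .
\]
Fix $0<m_0<m(K)$. Let $k\to\infty$, choosing $b\to\log(1+m_0)$. The two limits tend to $m_0$ and to $m_0-\log(1+m_0)<K$. So for large $k$, and then large $T$, the pairs have sequence divergence at most $K$, and~\eqref{eq:lb-peak} yields $\mathsf P_N(K)\ge m_0/H_N$. Let $m_0\uparrow m(K)$. \qed

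\subsection{Sharp Threshold (Theorem~\ref{thm:threshold})}

\textbf{Above the threshold.} For $0<\lambda<1$ and $x\le\log2$,
\begin{equation}
e^{\lambda x}-1-\lambda x\le2\lambda^2\phi(x).
\label{eq:elementary}
\end{equation}
For $x\le0$, the left side is at most $\lambda^2x^2/2\le\lambda^2\phi(x)$. For $x\ge0$, comparison of power series bounds it by $\lambda^2(e^x-1-x)\le\lambda^2e^x\phi(x)$, and $e^x\le2$.

At every context, $\E_\pi[\phi(\log\rho_t)]\le\E_\pi[\log\rho_t]\le\delta$, because $\E_\pi[1/\rho_t]\le1$. By~\eqref{eq:elementary}, the process $\exp\big(\lambda S_t-(\lambda+2\lambda^2)t\delta\big)$ is a supermartingale under $P^\pi$. Ville's inequality gives
\[
\Pr[S^*>g]\le\exp\big(-\lambda g+(\lambda+2\lambda^2)T\delta\big).
\]
Apply this with the independent variable $g=\Gamma_r$, and use~\eqref{eq:key} and~\eqref{eq:mgf}:
\[
\Pr[\nu>r]\le\exp\Big(T\delta\Big[-\lambda\Big(1-\frac\lambda2\Big)(1+\eta)+\lambda+2\lambda^2\Big]\Big)\le\exp\big(T\delta\,[-\lambda\eta+3\lambda^2]\big).
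\]
The choice $\lambda=\eta/6$ gives $e^{-\eta^2T\delta/12}$.

To compare two parameters, output the one with the larger mean reward. With no limit on passes, this errs with probability at most $e^{-B\Delta^2}$, by exactness and Hoeffding's inequality. The limit matters only if one of the $2B$ runs needs more than $r$ passes.

\textbf{Below the threshold.} Consider a \emph{null run} of the algorithm, with the same trees and internal randomness, in which the trainer is always uniform on the middle $D'$ tokens. This run is independent of $s$. Let $O$ be the event that it submits a live response. By Property~3 of Lemma~\ref{lem:instance} and induction over the passes, the real run equals the null run outside $O$. Since $s$ is uniform, improvement and harm have equal probability on the complement of $O$. Hence
\begin{equation}
\Adv\le\Pr[O].
\label{eq:null}
\end{equation}

Let $\Phi_i$ be the final value of $\Phi$ in the tree of the $i$-th distinct prompt used by the null run, or $0$ if there is no such prompt. It is a sum of at most $r$ increments, and Lemma~\ref{lem:speed} applies to each of them. By~\eqref{eq:mgf} and $2\kappa\le4\sqrt\delta$,
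\[
\Pr[\Phi_i\ge\Lambda]\le\exp\Big(-\lambda\Lambda+\frac{\lambda\,(1+2\kappa)\,rH_N}{1-\lambda}\Big)
\le\exp\Big(-\lambda T\delta\Big[1-\frac\eta2-\frac{1-\eta}{1-\lambda}\Big]\Big).
\]
Take $\lambda=\eta/4$. Then $(1-\eta)/(1-\lambda)\le1-3\eta/4$, so the right side is at most $e^{-\eta^2T\delta/16}$. Submitting a live response exposes a string of height at least $\Lambda$. A union bound over $i\le B$ and~\eqref{eq:null} finish the proof. \qed

\subsection{Total Cost of Certifying Improvement (Theorem~\ref{thm:total})}

\textbf{Upper bound.} The value $J(\mu)$ can be computed without any pass. Run TVR on independent prompts, and let $X_i$ be the $i$-th reward minus $J(\mu)$. Stop at the first $n$ with
\[
\Big|\sum_{i\le n}X_i\Big|\ge\zeta:=\frac{\log(1/\beta)}{8\Delta},
\]
and output the sign of the sum. By symmetry, assume that $\E[X_i]\ge\Delta$. Each $X_i$ lies in an interval of length $1$, so Hoeffding's lemma gives $\E[e^{-8\Delta X_i}]\le1$. By Ville's inequality, the error probability is at most $e^{-8\Delta\zeta}=\beta$.

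The stopped sum is at most $\zeta+1$, so Wald's identity gives $\E[n]\le(\zeta+1)/\Delta$. Whether run $i$ takes place depends only on earlier runs. The expected total cost is therefore $\E[n]$ times the expected cost of one run, and Theorem~\ref{thm:minimax} gives~\eqref{eq:total-upper}.

\textbf{Lower bound: two priors.} First let $\delta=\delta_k$. Use Lemma~\ref{lem:instance} with $\theta=1$, and assume that $\gamma>2\Delta$. Fix $d\in(\Delta/\gamma,\frac12)$. Under the prior $\Pi_\pm$, the trees are independent hidden trees, and the signs $s_x$ are independent, with $\Pr[s_x=1]=\frac12\pm d$. As the number of prompts grows, $J(\pi)-J(\mu)$ tends to $\pm\gamma d$ in probability, and $\gamma d>\Delta$.

Take an algorithm with error at most $\beta$ and expected cost at most $Q$ on all instances with gap at least $\Delta$. Fix $0<\varepsilon<\frac12-\beta$, and stop the algorithm if it tries to exceed $Q/\varepsilon$ passes. By Markov's inequality, this adds at most $\varepsilon$ to its error. Under either prior, the stopped algorithm has error at most $\beta'=\beta+\varepsilon+o(1)$ and expected cost at most $Q+o(1)$, where $o(1)$ refers to the number of prompts.

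\textbf{Lower bound: counting revealed signs.} Call a prompt \emph{open} once the value $\Phi_x$ in its tree reaches $\Lambda$. Let the transcript contain the internal randomness, all revealed sets, and the sign $s_x$ of each prompt at the moment it opens. By Property~3, the transcript determines all of the trainer's answers. Let $n_{\mathrm{open}}$ be the final number of open prompts. Summing Lemma~\ref{lem:speed} over all passes gives
\begin{equation}
\Lambda\,\E_+[n_{\mathrm{open}}]\le\E_+\Big[\sum_x\Phi_x\Big]\le(1+2\kappa)H_N\,(Q+o(1)).
\label{eq:open1}
\end{equation}

Let $\kl$ denote the KL divergence between Bernoulli distributions. Given the past, newly revealed sets have the same law under both priors, and each newly revealed sign contributes $\kl(\frac12+d,\frac12-d)$ to the divergence between the transcripts. The chain rule and the data processing inequality give
\begin{equation}
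\E_+[n_{\mathrm{open}}]\cdot\kl\big(\tfrac12+d,\tfrac12-d\big)\ge\kl(1-\beta',\beta').
\label{eq:open2}
\end{equation}
Moreover,
\[
\kl\big(\tfrac12+d,\tfrac12-d\big)=2d\log\frac{1+2d}{1-2d}\le\frac{8d^2}{1-4d^2}.
\]
Combine~\eqref{eq:open1} and~\eqref{eq:open2}. Let the number of prompts tend to infinity, and then let $\varepsilon\downarrow0$ and $d\downarrow\Delta/\gamma$. We obtain
\begin{equation}
\mathsf Q_N\ge\frac{(1-\eta/2)\,T\delta}{(1+2\kappa)H_N}\cdot\frac{\gamma^2-4\Delta^2}{8\Delta^2}\cdot(1-2\beta)\log\frac{1-\beta}{\beta}.
\label{eq:total-lower}
\end{equation}

\textbf{Asymptotics.} For general $\delta\to0$, apply~\eqref{eq:total-lower} with the largest $\delta_k\le\delta$. Then $\delta_k/\delta\to1$ and $\kappa\to0$. Take $\eta=(T\delta)^{-1/3}$, so that $\eta\to0$, $\eta T\to\infty$ and $\gamma\to1$. Since $m(T\delta)/(T\delta)\to1$, the bounds~\eqref{eq:total-upper} and~\eqref{eq:total-lower} are both asymptotic to the right side of~\eqref{eq:total}. \qed

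\subsection{Post-Hoc Barrier (Theorem~\ref{thm:posthoc})}

Inequality~\eqref{eq:null} holds for every algorithm. Condition on the trees and on the past. The first $D$ tokens of a fresh rollout are uniform, whatever the prompt and the parameter. The exponential of their height is a likelihood ratio and has mean $1$. By Markov's inequality, the rollout is live with probability at most $e^{-\Lambda}$. Hence $\Pr[O]\le ne^{-\Lambda}$. \qed

\subsection{Token Cost (Corollary~\ref{cor:tokens})}

Lemma~\ref{lem:renewal}, applied conditionally to each block, gives exactness. Let $K^{(i)}$ be the sequence divergence of block $i$ given the preceding blocks. By the chain rule, $\sum_i\E[K^{(i)}]=K$. Theorem~\ref{thm:minimax} and the concavity of $m$ give
\[
\E[\nu]\le w+\frac1{H_N}\sum_{i=1}^w\E\big[m(K^{(i)})\big]\le w+\frac{w\,m(K/w)}{H_N}.
\]
Each pass involves at most $N\lceil T/w\rceil\le N(T+w)/w$ next-token distributions. \qed

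\section{Proof of the Instance-Dependent Bound (Theorem~\ref{thm:instance})}
\label{app:instance}

\subsection{Step 1: The Capped Ratio}

Fix a context and omit it from the notation. Put
\[
\alpha=\frac1{N+1},\qquad z=\sum_v\big(\alpha\pi(v)-\mu(v)\big)_+\in[0,\alpha].
\]
The normalizing constant of $\tilde\mu$ is $1+z$. So the ratio $\tilde\rho=\pi/\tilde\mu$ equals $(1+z)\min\{\rho,N+1\}$, and we set it to $0$ where $\pi$ vanishes. It satisfies
\begin{equation}
\tilde\rho\le N+2,\qquad
\E_\mu[\tilde\rho]=(1+z)\sum_v\min\Big\{\pi(v),\frac{\mu(v)}{\alpha}\Big\}=(1+z)\Big(1-\frac z\alpha\Big)\le1 .
\label{eq:capped}
\end{equation}
Let $\tilde S$ denote the sum of $\log\tilde\rho$ along a string, and let $d(c)=\DKL(\pi(\cdot|c)\|\tilde\mu(\cdot|c))$. Then $K_N=\E_\pi[\tilde S_T]=\E_\pi\big[\sum_td(Y_{<t})\big]$.

\subsection{Step 2: The Lower Bound}

At least one pass is needed to expose a response. Let $\tilde\Phi$ be the maximum of $\tilde S$ over exposed strings, which is initially $0$. Condition on the past, and let $X_i\ge0$ be the largest partial sum of $\log\tilde\rho$ along the $i$-th continuation in the next pass. By~\eqref{eq:capped} and Ville's inequality, $\Pr[X_i>g]\le e^{-g}$. Whatever the joint law of the continuations,
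\[
\E\Big[\max_iX_i\Big]\le\int_0^\infty\min\{1,Ne^{-g}\}\,dg=1+\log N .
\]
A newly exposed string consists of an exposed starting string, part of its continuation, and one arbitrary token. That token adds at most $\log(N+2)$ to $\tilde S$. So the conditional expected increase of $\tilde\Phi$ is at most
\[
1+\log\big(N(N+2)\big)\le1+2\log(N+1)\le3H_N .
\]
The output is exposed and has law $P^\pi$. Summing over passes gives $K_N\le3H_N\E[\nu]$.

\subsection{Step 3: The Upper Bound}

Use Lemma~\ref{lem:renewal}, and condition on the past at the start of a pass. Measure time and all sums from the committed prefix. Let $\tau$ be the length of the next segment. It is a stopping time once the independent level $G$ is given. Put
\[
b=\log(N+1),\qquad A=\E[\tilde S_\tau]=\E\Big[\sum_{t\le\tau}d(Y_{<t})\Big].
\]
If the pass is not the last one, then $S_\tau>G$. In that case at least one of the following events occurs:
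\[
\text{(i) } G\le b;\qquad
\text{(ii) } \log\tilde\rho_t\ge b\text{ for some }t\le\tau;\qquad
\text{(iii) } \tilde S_\tau>b .
\]
Indeed, if (ii) fails, then $\rho_t<N+1$ and hence $\tilde\rho_t\ge\rho_t$ for all $t\le\tau$. If (i) also fails, this gives $\tilde S_\tau\ge S_\tau>b$.

Event (i) has probability $(1+1/N)^{-N}\le\frac12$. Since $\E_\pi[1/\tilde\rho]\le1$, we have $\E_\pi[\phi(\log\tilde\rho)]\le d(c)$ at every context. By Markov's inequality and a union bound over $t\le\tau$, event (ii) has probability at most $A/\phi(b)$. The process $e^{-\tilde S_t}$ is a supermartingale under $P^\pi$, so $\E[\phi(\tilde S_\tau)]\le A$. Thus event (iii) also has probability at most $A/\phi(b)$.

Now sum over the passes that take place. The segments partition the response, so the expectations of the terms $A$ add up to $K_N$. Therefore
\[
\E[\nu]-1\le\frac12\E[\nu]+\frac{2K_N}{\phi(b)} .
\]
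Since $\nu\le T$, we may rearrange to get $\E[\nu]\le2+4K_N/\phi(b)$. Finally,
\[
\phi(b)=\int_0^N\frac{x}{(1+x)^2}\,dx\ge\frac{H_N}{6},
\]
because the integral over $[0,1]$ is $\log2-\frac12\ge\frac16$, and for $i\ge2$ the integral over $[i-1,i]$ is at least $i/(i+1)^2\ge1/(6i)$. This proves $\E[\nu]\le2+24K_N/H_N$.

\subsection{Step 4: Comparison with the Two KL Divergences}

At a fixed context, the inequality $(\log x)_+\ge(1-1/x)_+$ gives
\[
\DKL(\pi\|\mu)-d(c)=\E_\pi\big[(\log(\alpha\rho))_+\big]-\log(1+z)\ge\frac z\alpha-z\ge0 .
\]
Summing along the response gives $K_N\le K$.

Now let $N=1$ and $\DKL(\mu\|\pi)\le\delta$ at the context. Then $\mu\ll\pi$, so $f=\mu/\pi$ has $\E_\pi[f]=1$. Put $\bar f=\max\{f,\frac12\}$, so that $\E_\pi[\bar f]=1+z$. We have
\[
d(c)=\E_\pi[-\log\bar f]+\log(1+z)\le\E_\pi[\bar f-1-\log\bar f].
\]
Let $\psi(x)=x\log x-x+1$. For $x\ge\frac12$ we have $x-1-\log x\le2\psi(x)$, since both sides vanish to first order at $1$ and their second derivatives satisfy $1/x^2\le2/x$. Also $\psi(\bar f)\le\psi(f)$, because $\psi$ decreases on $[0,1]$. Hence
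\[
d(c)\le2\,\E_\pi[\psi(f)]=2\,\DKL(\mu\|\pi)\le2\delta,
\]
and $K_1\le2T\delta$. \qed

\end{document}
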